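# Structural Identifiability of Coupled Pseudo-2D Battery Models with Unknown Interfaces from One Impedance Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting the Doyle-Fuller-Newman model to an impedance spectrum is only meaningful if different batteries have different spectra. This paper analyses the fully coupled model, linearised at one rest state, with any double-layer current included in the salt balance. Each electrode consists of finitely many uniform layers. Each layer has its own interfacial admittance, an unknown function of frequency that is only required to have a resistor-capacitor expansion with summable weights and with poles that do not merge in pairs. Suppose the electrodes are dissimilar in an explicit sense, as they are when their solid diffusion times differ. The two-terminal impedance is then shown to determine the number and order of the layers, four transport groups and the whole admittance of every layer, and two separator groups, up to reversal of the cell. For a series string with pairwise dissimilar electrodes, it determines every cell, up to order and reversal. For one cell with uniform electrodes and a series resistance, no dissimilarity is needed. With spherical particles, double layers and negative open-circuit potential slopes, that model has exactly 19 identifiable groups, and almost any 39 frequencies determine them up to reversal.

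## Introduction

Electrochemical battery models are valued for what they say about the inside of a cell, yet their parameters usually have to be inferred at its two terminals. The difficulty grows as electrodes are built from layers of different materials and as cells are sealed into packs. It is therefore important to know how much of the interior the terminal data can determine in principle.

For the benchmark Doyle-Fuller-Newman (DFN) model (Doyle et al., 1993), this has mostly been studied numerically (Forman et al., 2012; Laue et al., 2021) or by grouping parameters (Jobman et al., 2015; Khalik et al., 2021). Grouping removes redundancy but does not show that the remaining groups are determined, a distinction stressed by Gümrükçüoğlu et al. (2026). Structural analyses exist for simpler models, including Randles circuits (Alavi et al., 2017), the single particle model (Bizeray et al., 2019; Kirk et al., 2022) and the electrolyte on its own (Couto et al., 2022). The closest work is that of Drummond and Duncan (2020), who split the linearised DFN model into three decoupled subsystems and wrote its impedance in terms of 21 groups. That list still contains a redundancy: multiplying both electrolyte source coefficients by a constant and dividing the four electrolyte output gains by it changes nothing. The coupled impedance is known in closed form (Sikha and White, 2007; Kong et al., 2020), but Drummond and Duncan left its identifiability open because of its complexity.

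This paper answers that question, and shows that one spectrum determines much more than a finite list of parameters. No particular model of the particles or of the reaction is assumed. Each electrode layer instead carries an unknown admittance function from the class in Assumption 3. If the electrodes are pairwise dissimilar, the impedance at a single state of charge determines all of these functions, together with the layer structure and transport groups of every cell in a series string (Theorem 1). For one cell with uniform electrodes and a series resistance, the same holds without dissimilarity, so symmetric cells are included (Theorem 2). The only ambiguities are the order and orientation of the cells. No reference electrode, half-cell data or nonlinear response is used.

The key step is that *two batteries with the same impedance continue to agree, apart from a series resistance, when any one kind of layer is made thicker or thinner in both*. One electrode can then be shrunk into a probe that measures the other. Several classical ideas are used along the way: treating the exponentials of transmission lines as independent variables (Koga, 1971), the independence argument behind the Ostrowski-Kolchin theorem (Kolchin, 1968), and layer stripping (Bruckstein and Kailath, 1987).

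## Notation

The Laplace variable is $s=\xi^2$, and all fields are transforms of deviations from rest. A layer has thickness $L$, porosity $\varepsilon$, effective salt diffusivity $D$ and effective electronic and ionic conductivities $\sigma$ and $\kappa$. A cell has area $A$, transference number $t_+<1$ and diffusion-potential coefficient $K>0$. Faraday's constant is $\mathcal F$. The subscript $0$ refers to a separator and a tilde to the opposite electrode of the same cell. A prime always refers to a second battery and never denotes a derivative.

## 1. Problem formulation

A *battery* is a series string of finitely many cells. Each cell has two electrodes and a uniform separator, and each electrode is a finite stack of layers. With applied current $I$, the DFN equations linearised about a rest state are

$$
\begin{gathered}
\varepsilon s\,c_e=D\,\partial_x^2c_e+\frac{1-t_+}{\mathcal F}\,\partial_xi_e,\qquad
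\partial_xi_e=\frac{Y(s)}{AL}(\phi_s-\phi_e),\\
i_s=-\sigma\,\partial_x\phi_s,\qquad i_e=-\kappa\,(\partial_x\phi_e-K\partial_xc_e),\qquad i_s+i_e=I/A,
\end{gathered}\tag{1}
$$

where $Y$ is the interfacial admittance of the layer. In a separator, $i_s=0$ and $Y=0$. The quantities $c_e$, $D\partial_xc_e$, $\phi_e$ and $i_e$ are continuous through a cell, $\phi_s$ is continuous through an electrode, and $\partial_xc_e=i_e=0$ at the current collectors. The impedance $Z(s)$ is the total drop in $\phi_s$ per unit current, plus an external series impedance. The latter represents contacts and cables and may be any meromorphic function on $\mathbb C$.

**Assumption 1**: *The coefficients $\varepsilon,D,\sigma,\kappa$ are positive constants in each layer.*

**Assumption 2**: *The whole interfacial current, including any double-layer current, enters the salt balance*, as written in (1). Without a double layer, this is the original DFN balance.

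**Assumption 3**: *Each admittance has the form*

$$
Y(s)=Cs+\sum_{n\ge1}\frac{\mu_ns}{s+\lambda_n},\qquad C\ge0,\quad \mu_n>0,\quad \sum_n\mu_n<\infty,\tag{2}
$$

*where $0<\lambda_1<\lambda_2<\cdots\to\infty$ and $\lambda_{2n}-\lambda_{2n-1}$ does not tend to zero.*

The standard interface, with spherical particles and Butler-Volmer kinetics, is

$$
Y(s)=Cs+\left(R_{ct}+R_d\,\frac{\tanh\sqrt{\tau s}}{\sqrt{\tau s}-\tanh\sqrt{\tau s}}\right)^{-1}.\tag{3}
$$

Here $C$ is the double-layer capacitance, $R_{ct}>0$ the charge transfer resistance and $\tau>0$ the solid diffusion time. The ratio $3R_d/\tau$ is minus the slope of the open-circuit potential with respect to stored charge, and is taken to be positive. With $\beta=R_d/R_{ct}$, the eigenfunction expansion for a sphere with a Robin condition (Crank, 1975, Ch. 6) puts (3) in the form (2), with

$$
\lambda_n=\frac{j_n^2}{\tau},\qquad \mu_n=\frac{2\beta}{R_{ct}(j_n^2+\beta^2-\beta)},\qquad j_n\cot j_n=1-\beta .
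$$

Since $j_n=(n-\tfrac12)\pi+o(1)$, Assumption 3 holds for all such parameter values.

| Part | Group | Meaning |
|---|---|---|
| Each layer | $r=L/(A\kappa)$ | Ionic resistance |
| | $\rho=L/(A\sigma)$ | Electronic resistance |
| | $g=\mathcal FAD/((1-t_+)KL)$ | Salt conductance |
| | $q=\mathcal FA\varepsilon L/((1-t_+)K)$ | Salt capacitance |
| | $Y(s)$ | Interfacial admittance |
| Each separator | $g_0,\ q_0$ | Defined as $g$ and $q$ |
| Battery | $Z_{\rm ser}(s)$ | External impedance plus the ionic resistances of the separators |

*Table 1. The quantities to be identified.*

It is convenient to replace the groups of a layer by

$$
\alpha=\frac{\rho}{r+\rho},\quad \gamma=\frac1{g(r+\rho)},\quad \ell=\sqrt{\frac qg},\quad p=\frac{r+\rho}{\ell},\quad w(\xi)^2=\frac{Y(\xi^2)}{\gamma q\,\xi^2},\tag{4}
$$

and those of a separator by $\ell_0=\sqrt{q_0/g_0}$ and $p_0=1/\sqrt{g_0q_0}$. Both changes of variable are invertible. Changing the thickness of a layer changes $\ell$ in proportion and leaves $\alpha,\gamma,p,w$ fixed.

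### 1.1 Voltage expression

Scale each layer to unit length and put $u=Kc_e$, $\psi=\phi_s-\phi_e+u$ and $J=Ai_e$. In an electrode where $x$ and $I$ both run from collector to separator, (1) becomes

$$
\partial_x\psi=(r+\rho)(J-\alpha I),\qquad \partial_xJ=Y(\psi-u),\qquad qsu=g\,\partial_x^2u+\partial_xJ.\tag{5}
$$

Number the layers $1,\dots,n$ starting from the separator, with layer $i$ between the nodes $x_{i-1}$ and $x_i$. Set $\alpha_0=1$, $\alpha_{n+1}=0$ and $f_i=\alpha_i-\alpha_{i+1}$, so that $\sum_{i=0}^nf_i=1$. With $N=g\,\partial_xu(x_0)$, the weak form of (5) is

$$
\sum_{\rm layers}\int\Big[\frac{\partial_x\psi\,\partial_x\hat\psi}{r+\rho}+g\,\partial_xu\,\partial_x\hat u+Y(\psi-u)(\hat\psi-\hat u)+qsu\hat u\Big]dx=I\sum_if_i\hat\psi(x_i)+N\hat u(x_0).\tag{6}
$$

Integrating $\partial_x\phi_s=-\rho(I-J)$ with the help of (5) gives

$$
\phi_s(x_n)-(\phi_e-u)(x_0)=\sum_if_i\psi(x_i)+I\sum_{i\ge1}\alpha_ir_i .
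$$

Because (6) is symmetric, the electrode is described by three functions $a,b,d$ of $\xi$:

$$
\xi\sum_if_i\psi(x_i)=aI+bN,\qquad \xi u(x_0)=bI+dN.\tag{7}
$$

The opposite electrode obeys the same relations with $\tilde a,\tilde b,\tilde d,\tilde N$ and current $-I$. Solving the diffusion equation in the separator shows that $\xi u$ equals $-S_1N-S_2\tilde N$ and $-S_2N-S_1\tilde N$ on its two faces, where

$$
S_1=p_0\coth\ell_0\xi,\qquad S_2=p_0\operatorname{csch}\ell_0\xi .
$$

Eliminating $N$ and $\tilde N$ yields

$$
Z=Z_{\rm ser}+\sum_{\rm layers}\alpha r+\frac1\xi\sum_{\rm cells}G,\qquad G=a+a_*-\frac{(b+b_*)^2}{d+d_*},\tag{8}
$$

$$
a_*=\tilde a-\frac{\tilde b^2}{\tilde d+S_1},\qquad b_*=\frac{S_2\tilde b}{\tilde d+S_1},\qquad d_*=S_1-\frac{S_2^2}{\tilde d+S_1}.\tag{9}
$$

The function $G$ is symmetric in the two electrodes.

Two facts follow from adding the weak forms over a cell. First, for $s\notin(-\infty,0]$, the numbers $1$, $s$ and $Y(s)$ lie in a sector of opening less than $\pi$. The form is therefore coercive after a rotation, and $G/\xi$ is analytic in $s$ and in the parameters. Second, for $s>0$ and $I=1$, $G/\xi$ is the maximum of twice the load minus the quadratic form. Testing with a constant $\psi$ in one electrode and all other fields zero gives

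$$
\frac G\xi\ \ge\ \frac1{\sum_iY_i(s)},\tag{10}
$$

where the sum is over the layers of either electrode.

### 1.2 Structural identifiability

Three operations leave $Z$ unchanged: reordering the cells, reversing a cell, and merging adjacent layers whose vectors $(r,\rho,1/g,q,Y)$ are proportional by adding those vectors. Two batteries are *equivalent* if they have the same entries in Table 1 after such operations.

**Definition 1.** A class of batteries is *globally identifiable* if two of its members are equivalent whenever $Z(\mathrm i\omega)=Z'(\mathrm i\omega)$ on a set of frequencies with an accumulation point in $(0,\infty)$.

**Definition 2.** Two layers are *twins* if they have the same number $g(r+\rho)$ and the same function $Y/q$, that is, the same $\gamma$ and $w$. Two electrodes are *dissimilar* if no layer of one is a twin of a layer of the other.

**Theorem 1.** *Under Assumptions 1–3, the class of batteries whose electrodes are pairwise dissimilar is globally identifiable. The numbers of cells and layers, the admittances and $Z_{\rm ser}$ are all unknown.*

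**Theorem 2.** *Under Assumptions 1–3, the class of single cells with one layer per electrode and constant $Z_{\rm ser}$ is globally identifiable. No dissimilarity is required.*

Theorem 1 places no condition on the layers within an electrode, so a material may recur at several depths. For strings, some condition between electrodes is unavoidable: two identical cells in series have the impedance of one cell of half the area.

## 2. Impedance analysis for structural identifiability

Fix two batteries whose impedances agree as in Definition 1. By analytic continuation, they agree for $\xi>0$.

### 2.1 Modes of a layer

In a layer, $\Psi=(\psi,u)^{\mathsf T}$ satisfies $\partial_x^2\Psi=\ell^2\xi^2M\Psi$, where $M$ and its eigenvalues $\nu^2$ are given by

$$
M=\begin{pmatrix}w^2&-w^2\\-\gamma w^2&1+\gamma w^2\end{pmatrix},\qquad \nu^4-\big(1+(1+\gamma)w^2\big)\nu^2+w^2=0.\tag{11}
$$

For $\xi>0$, the positive roots satisfy $\nu_-<w<\nu_+$ and $\nu_+\nu_-=w$. Their sum $\Theta$ satisfies $\Theta^2=(1+w)^2+\gamma w^2$. The eigenvectors are $m_\pm=(1,\,1-\nu_\pm^2/w^2)^{\mathsf T}$, so the second entry of $m_+$ is negative and that of $m_-$ is positive. Let $\Pi_\pm$ be the spectral projectors, and define

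$$
H=M^{1/2}=\frac{M+w\,\mathrm{Id}}{\Theta},\qquad W=\frac1p\operatorname{diag}(1,1/\gamma)\,H.\tag{12}
$$

The matrix $W$ is symmetric and positive definite.

Sort the layers of both batteries into *types*, indexed by $c$, with two layers having the same type when they are twins. Let $\mathbb M$ be the field of meromorphic functions of $\xi\in\mathbb C$. Let $\mathbb E_c=\mathbb M(\nu_{c,+},\nu_{c,-})$, and let $\mathbb E$ be the field generated by all the $\mathbb E_c$. These are splitting fields over $\mathbb M$, realised as functions along the positive axis. Each is the field of meromorphic functions on a finite branched covering of the plane, and its automorphisms over $\mathbb M$ are the covering transformations (Forster, 1981, §8).

**Lemma 1.** *The Galois group of $\mathbb E_c$ over $\mathbb M$ consists of all eight signed permutations of $(\nu_{c,+},\nu_{c,-})$. For distinct types $c$ and $k$, some automorphism $\pi_{ck}$ of $\mathbb E$ changes the signs of both $\nu_{c,\pm}$ and fixes $\mathbb E_k$ pointwise.*

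*Proof.* Put $y=Y/s=C+\sum\mu_n/(s+\lambda_n)$. This function maps the upper half-plane into the lower one. Its zeros and poles are simple and negative, and they alternate, starting from the pole $-\lambda_1$.

For any non-real $\chi$, the function $y-\chi$ has a zero of odd order. To see this, take the circles $|s|=(\lambda_{2n-1}+\lambda_{2n})/2$ along a subsequence on which $\lambda_{2n}-\lambda_{2n-1}$ is bounded away from zero. By dominated convergence, $y\to C$ uniformly on them. By the argument principle, a large such circle encloses as many zeros of $y-\chi$ as poles, namely $2n-1$.

The discriminant of (11), as a quadratic in $\nu^2$, is

$$
(1+\gamma)^2(w^2-\chi_\gamma)(w^2-\bar\chi_\gamma),\qquad \chi_\gamma=(1-\mathrm i\sqrt\gamma)^{-2}.
$$

It therefore has a zero of odd order, and continuation around that zero exchanges $\nu_+^2$ and $\nu_-^2$. At a pole of $w^2$, one root $\nu^2$ has a simple pole and the other tends to $1/(1+\gamma)$. Continuation around it changes exactly one sign. These two operations generate all signed permutations.

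Next suppose that $\mathbb E_c=\mathbb E_k$, so that the two coverings have the same branch points. Those with $s$ real are exactly the zeros and poles of $y$. By alternation, $w_c^2$ and $w_k^2$ have the same zeros and the same poles. The logarithm of their ratio is then entire in $s$, with imaginary part bounded by $\pi$, so the ratio is a positive constant.

There is also a branch point at which $w_c^2=\chi_{\gamma_c}$. At that point, $w_k^2$ must equal $\chi_{\gamma_k}$ or its conjugate. Since $\arg\chi_\gamma=2\arctan\sqrt\gamma$, this forces $\gamma_c=\gamma_k$ and then $w_c=w_k$. Hence distinct types have distinct fields, each of degree eight.

For $c\ne k$, the automorphisms fixing $\mathbb E_k$ therefore restrict to a non-trivial normal subgroup of the Galois group of $\mathbb E_c$. Every non-trivial normal subgroup of this dihedral group contains its central element, which is the change of both signs. ∎

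**Lemma 2.** *The functions $\xi\nu_{c,\pm}$ are linearly independent over $\mathbb R$. If $\mathcal V$ is their real span, the functions $e^{-\zeta}$ with $\zeta\in\mathcal V$ are linearly independent over $\mathbb E$.*

*Proof.* Suppose that $\zeta=\xi\sum\eta_{c,\pm}\nu_{c,\pm}$, with real coefficients, has no pole on the covering associated with $\mathbb E$. Then neither does any linear combination of its conjugates. Every automorphism preserves each $\mathbb E_k$, so $\prod_{k\ne c}\frac12(1-\pi_{ck})$ removes all terms except those of type $c$. A single sign change then isolates $\eta_{c,+}\xi\nu_{c,+}$ or $\eta_{c,-}\xi\nu_{c,-}$.

The functions $\xi\nu_{c,\pm}$ are conjugate and their product $\xi^2w_c$ has poles, so both have poles. Hence all the coefficients vanish. This proves the first claim and shows that every non-zero $\zeta\in\mathcal V$ has a pole.

Now take a shortest non-trivial relation among the exponentials and normalise it to $1+\sum_jF_je^{-\zeta_j}=0$, with $F_j\ne0$ and distinct $\zeta_j\ne0$. Its derivative is a shorter relation and so is trivial. Thus $\mathrm d\zeta_j=\mathrm dF_j/F_j$. The right side has only simple poles, while the left has a pole of order at least two. This is a contradiction. ∎

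### 2.2 Changing the thickness of the layers

Solving exactly inside each layer reduces (6), divided by $\xi$, to a symmetric block tridiagonal matrix $\mathcal K$ acting on the nodal values $\Psi_i=\Psi(x_i)$. Each layer contributes

$$
\begin{pmatrix}W\coth\ell\xi H&-W\operatorname{csch}\ell\xi H\\-W\operatorname{csch}\ell\xi H&W\coth\ell\xi H\end{pmatrix}.\tag{13}
$$

Consequently $a,b,d$ and $G$ are rational functions of the exponentials $X_{i,\pm}=e^{-\ell_i\xi\nu_{i,\pm}}$. Their coefficients lie in $\mathbb E$ and do not involve the lengths $\ell_i$ of the electrode layers.

At $X=0$, the matrix $\mathcal K$ is $\operatorname{diag}(W_1,W_1+W_2,\dots,W_n)$, which is positive definite. So these rational functions have power series in $X$. Collecting terms gives formal expansions $\sum F_\zeta e^{-\zeta}$ with $F_\zeta\in\mathbb E$.

Define the *degree* of $e^{-\zeta}$ linearly in $\zeta$, with each $\xi\nu_{c,\pm}$ counting as one. An expansion has finitely many terms below any degree. Clearing denominators and applying Lemma 2 shows that *equal functions have equal expansions*. The constant term is marked by $\circ$. From (12),

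$$
b^\circ=(1-\alpha)\,p\gamma\,\frac{w}{\Theta},\qquad d^\circ=(W^{-1})_{22}=p\gamma\,\frac{1+w}{\Theta},\tag{14}
$$

with the parameters of the layer facing the separator.

For numbers $t_c\ge0$, let $G^t$ be obtained from $G$ by multiplying the thickness of every layer of type $c$ by $t_c$. The value $t_c=0$ deletes those layers.

**Lemma 3.** *The difference $\sum_{\rm cells}G^t-\sum_{\rm cells}G'^{\,t}$ is independent of $t$, provided every electrode keeps at least one layer. Moreover, the set of types in any electrode of one battery contains the set of types in some electrode of the other.*

*Proof.* When all $t_c=1$, the difference lies in $\mathbb M$ by (8). After clearing denominators, Lemma 2 makes this an identity in the group algebra $\mathbb E[\mathcal V]$. For positive $t_c$, the linear map $\xi\nu_{c,\pm}\mapsto t_c\xi\nu_{c,\pm}$ induces an automorphism of that algebra. It fixes $\mathbb E$ and turns $G$ into $G^t$, which proves the first claim for positive $t$.

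As $t_c\to0$, the transfer matrix of a layer of type $c$ tends to the identity, so its two nodes merge and their loads $f_i$ add. The limiting problem is uniquely solvable if each electrode keeps a layer. Hence $G^t$ is continuous at such $t$.

Finally, let $t_c\to0$ for all the types in one electrode. By (10), the sum for its battery tends to infinity. The other sum must do the same, so some electrode of the other battery also loses all its layers. ∎

If both batteries have pairwise dissimilar electrodes, the sets of types are disjoint within each battery. Applying the last claim in both directions shows that the two batteries have the same family of sets. Electrodes with the same set of types will be said to *correspond*.

### 2.3 Thin-electrode limit: Separator and opposite electrode

Consider an electrode whose layers all have one type, rescaled by $t$. Put $z=t\xi$, and let $Q=\sum q_i$ before rescaling. Then, for real constants $k_1,k_2$ independent of $\xi$,

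$$
\begin{gathered}
a-2b+d=\frac1{\gamma Qw^2z}+k_1z+O(z^3),\\
b=\frac1{Qz}+O(z^3),\qquad d=\frac1{Qz}+k_2z+O(z^3).
\end{gathered}\tag{15}
$$

To verify this, assemble a scalar matrix $\mathsf k(z)$ as in (13), with $1/p_i$ in place of $W$ and $\ell_iz$ in place of $\ell\xi H$. It is odd in $z$. Its $1/z$ term is a weighted path Laplacian with kernel spanned by $\mathbf 1$, and

$$
\mathbf 1^{\mathsf T}\mathsf k(z)\mathbf 1=z\sum_i\ell_i/p_i+O(z^3)=\gamma Qz+O(z^3).
$$

Hence $(\mathsf k^{-1})_{ij}=1/(\gamma Qz)+k_{ij}z+O(z^3)$ with real constants $k_{ij}$. The blocks of $\mathcal K^{-1}$ are

$$
(\mathsf k^{-1})_{ij}(zH)\,H^{-1}\operatorname{diag}(1,\gamma)=\frac1{\gamma Qz}\begin{pmatrix}\gamma+w^{-2}&\gamma\\ \gamma&\gamma\end{pmatrix}+k_{ij}z\operatorname{diag}(1,\gamma)+O(z^3).
$$

Since $\sum f_i=1$, this gives (15). The estimates are uniform as $\xi\to0$, because $w(0)$ is finite and positive.

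It is also useful to write (9) in terms of waves. Put

$$
E=e^{-\ell_0\xi},\qquad B=\frac b{d+p_0},\qquad \Gamma=\frac{d-p_0}{d+p_0},
$$

and define $\tilde B,\tilde\Gamma$ likewise. Substitution gives

$$
b_*=\frac{2p_0\tilde BE}{1-\tilde\Gamma E^2},\qquad d_*=p_0\,\frac{1+\tilde\Gamma E^2}{1-\tilde\Gamma E^2}.\tag{16}
$$

**Lemma 4.** *Suppose both batteries have pairwise dissimilar electrodes, and take two corresponding electrodes. Their cells have the same $\ell_0$ and $p_0$, and their opposite electrodes have the same $\tilde b$ and $\tilde d$.*

*Proof.* Delete all but one type from the two corresponding electrodes, and rescale that type by $t$. No other electrode is affected. With $h=b_*-d_*$, formula (8) can be rearranged as

$$
G=(a-2b+d)+(a_*-2b_*+d_*)-\frac{(h+b-d)^2}{d+d_*}.
$$

Insert (15) and compare the coefficients of $z$ and $z^2$, using Lemma 3. This gives

$$
Qh^2-k_1=Q'h'^2-k_1',\tag{17}
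$$

$$
Q^2h^2d_*+2Qk_2h=Q'^2h'^2d_*'+2Q'k_2'h'.\tag{18}
$$

*Low frequencies.* These identities hold, with the same constants, however the other electrodes are rescaled. Temporarily keep one type in each electrode and let $\xi\to0$. By (15), $\tilde b$ and $\tilde d$ both equal $1/(\tilde Q\xi)+O(\xi)$. Also $S_1$ and $S_2$ both equal $p_0/(\ell_0\xi)+O(\xi)$. Hence

$$
h=\frac{S_2(\tilde b+S_2)-S_1(\tilde d+S_1)}{\tilde d+S_1}=O(\xi).
$$

The same holds for $h'$, so $k_1=k_1'$. Restoring the other electrodes, (17) gives $\sqrt Q\,h=\pm\sqrt{Q'}\,h'$.

*High frequencies.* Take constant terms and let $\xi\to\infty$. By (2) and (14), $|\tilde\Gamma^\circ|<1$, and $\tilde B^\circ$ lies between a positive multiple of $1/\xi$ and $1$. By (16),

$$
h^\circ=-p_0\big(1-2\tilde B^\circ E+O(E^2)\big),\qquad d_*^\circ=p_0+O(E^2).
$$

The limits show that the sign above is positive and that $\sqrt Q\,p_0=\sqrt{Q'}\,p_0'$. The exponential rates of the first corrections show that $\ell_0=\ell_0'$.

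Dividing (18) by $\sqrt Q\,h=\sqrt{Q'}\,h'$ shows that $h\,(Qd_*-Q'd_*')$ is a real constant. The constant term of its expansion is

$$
-p_0\big(1-2\tilde B^\circ E+O(E^2)\big)\big(Qp_0-Q'p_0'+O(E^2)\big).
$$

This can be independent of $\xi$ only if $Qp_0=Q'p_0'$, and the constant is then zero. It follows that $Q=Q'$, $p_0=p_0'$, $h=h'$ and $d_*=d_*'$. Finally, (9) recovers $\tilde d$ and $\tilde b$. ∎

### 2.4 Depth profile: Stripping the layers

**Lemma 5.** *Two electrodes with the same functions $b$ and $d$ have the same layers in the same order, up to merging.*

*Proof.* First, the function $(W^{-1})_{22}$ in (14) determines the type of a layer and its value of $p$. Indeed, if it were shared by distinct types $c$ and $k$, then $\pi_{ck}$ would both fix it and change its sign.

*The first arrival at each node.* Drive an electrode with $I=0$ and $N=\xi$, so that $d=u(x_0)$ and $b=\sum f_i\psi(x_i)$. Eliminating the layers beyond $x_i$ leaves a symmetric matrix $\hat W_i$ at that node. Its constant term is $W_{i+1}$, with the convention $W_{n+1}=0$. The nodal equations become

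$$
\hat W_0\Psi_0=(0,1)^{\mathsf T},\qquad (W_i\coth\ell_i\xi H_i+\hat W_i)\Psi_i=W_i\operatorname{csch}(\ell_i\xi H_i)\Psi_{i-1}.
$$

For $i\ge1$, the expansion of $\Psi_i$ therefore starts in degree $\ell_1+\dots+\ell_i$ with $T_iv_i$, where

$$
\begin{gathered}
T_i=2(W_i+W_{i+1})^{-1}W_i,\\
v_1=e^{-\ell_1\xi H_1}W_1^{-1}(0,1)^{\mathsf T},\qquad v_{i+1}=e^{-\ell_{i+1}\xi H_{i+1}}T_iv_i .
\end{gathered}
$$

*Both modes arrive.* The vector $(0,1)^{\mathsf T}$ is not an eigenvector of $M$. So both spectral projections of $W_1^{-1}(0,1)^{\mathsf T}=p_1\gamma_1H_1^{-1}(0,1)^{\mathsf T}$ are non-zero. Next, for $i<n$ and either choice of sign,

$$
\Pi_{i+1,\pm}T_i\,m_{i,\pm}\ne0.\tag{19}
$$

If the two layers are twins, $T_i$ is a positive scalar and (19) is immediate. Otherwise, $T_i$ is a non-zero multiple of

$$
(\det W_i)\,\mathrm{Id}+\operatorname{adj}(W_{i+1})W_i .
$$

Lemma 1 supplies an automorphism that changes the sign of $W_i$ and fixes $W_{i+1}$, $\Pi_{i+1,\pm}$ and $m_{i,\pm}$. If (19) failed, applying this automorphism and adding would give $\Pi_{i+1,\pm}m_{i,\pm}=0$. Then $m_{i,\pm}=m_{i+1,\mp}$, which is impossible because their second entries have opposite signs.

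By (19), the coefficient of $X_{1,+}\cdots X_{i,+}$ in $v_i$ is a non-zero multiple of $m_{i,+}$. Likewise, the coefficient of $X_{1,-}\cdots X_{i,-}$ is a non-zero multiple of $m_{i,-}$. By Lemma 2, no other choice of signs produces either exponent. Thus no non-zero linear form over the algebraic closure of $\mathbb E$ vanishes on $v_i$. Neither does a non-zero quadratic form, since it is a product of two linear forms and the group algebra of $\mathcal V$ has no zero divisors.

*Comparison.* Subdivide the layers of the two electrodes so that $\ell_j=\ell_j'$ whenever both are defined. Since $d^\circ=d'^\circ$, we have $W_1=W_1'$. Suppose that $W_j=W_j'$ for $j\le i$ but $W_{i+1}\ne W_{i+1}'$. The two matrices reduced to the nodes $x_0,\dots,x_i$ differ only in their last diagonal block. The resolvent identity gives

$$
d-d'=\Psi_i^{\mathsf T}(\hat W_i'-\hat W_i)\Psi_i' .
$$

The part of degree $2(\ell_1+\dots+\ell_i)$ is

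$$
4v_i^{\mathsf T}W_i\big[(W_i+W_{i+1})^{-1}-(W_i+W_{i+1}')^{-1}\big]W_iv_i .
$$

The matrix in this quadratic form is symmetric and non-zero, so $d\ne d'$, a contradiction. The argument includes the case where one electrode ends at $x_i$. Hence the electrodes have the same number of layers, with the same $w,\gamma,p,\ell$.

The fields $\Psi_i$ are now common to both electrodes, and $0=b-b'=\sum(f_i-f_i')\psi(x_i)$. Each $\psi(x_i)$ has a non-zero leading part of degree $\ell_1+\dots+\ell_i$. For $i=0$ this part is $(W_1^{-1})_{12}$, and for $i\ge1$ it is a non-zero linear form in $v_i$. The degrees are distinct, so $f_i=f_i'$ and hence $\alpha_i=\alpha_i'$ for every $i$. ∎

### 2.5 Uniform twin electrodes

Twin electrodes cannot be rescaled separately. They are instead told apart through the successive reflections across the separator.

**Lemma 6.** *Two cells in the class of Theorem 2 with the same impedance are equivalent if all four electrodes are twins.*

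*Proof.* Put $\Phi=a-b^2/(d+p_0)$. Equations (8), (9) and (16) give

$$
G=\Phi+\tilde\Phi+2p_0\,\frac{E^2(B^2\tilde\Gamma+\tilde B^2\Gamma)-2EB\tilde B}{1-E^2\Gamma\tilde\Gamma}.\tag{20}
$$

The expansions of $\Phi,B,\Gamma$ and their counterparts have coefficients in $\mathbb F=\mathbb C(\nu_+,\nu_-)$, a field of algebraic functions of $w$. By (2), $w^2-w(\infty)^2$ is asymptotic to a positive multiple of $\xi^{-2}$. By Puiseux's theorem, each non-zero element of $\mathbb F$ is therefore asymptotic to a multiple of a power of $\xi$. For a rational function of $w^2$, the power is an even integer.

Equality of the impedances gives $G-G'=k\xi$ for a constant $k$. Take constant terms and average over the Galois group. By (20), $k\xi$ then equals a rational function of $w^2$ plus an exponentially small error, so $k=0$.

It follows that $\Phi^\circ+\tilde\Phi^\circ-\Phi'^\circ-\tilde\Phi'^\circ$ is exponentially small, and hence zero. The next term of $G^\circ$ is $-4p_0B^\circ\tilde B^\circ E\ne0$, so $\ell_0=\ell_0'$.

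Since $E$ decays exponentially, it is transcendental over $\mathbb F$. Comparing expansions shows that $G=G'$ remains true with $E$ as an indeterminate. The coefficients of $E$, $E^2$ and $E^3$ in (20) determine

$$
p_0B\tilde B,\qquad p_0(B^2\tilde\Gamma+\tilde B^2\Gamma),\qquad \Gamma\tilde\Gamma .
$$

These in turn determine the sum and product of

$$
\Lambda=\frac{p_0B^2}{\Gamma}=\frac{p_0b^2}{d^2-p_0^2}
$$

and $\tilde\Lambda$. After reversing one cell if necessary, $\Lambda=\Lambda'$ and $\tilde\Lambda=\tilde\Lambda'$.

For a single layer, inverting (13) gives

$$
b=\big[\big((1-\alpha)\coth\ell\xi H+\alpha\operatorname{csch}\ell\xi H\big)W^{-1}\big]_{12},\qquad d=\big[\coth(\ell\xi H)\,W^{-1}\big]_{22}.
$$

With $\delta=p_0/(p\gamma)$, and omitting terms of second and higher order in $X_\pm$,

$$
\Lambda=\frac{p_0(1-\alpha)^2w^2}{(1-\delta^2)(1+w)^2-\delta^2\gamma w^2}\left(1+\frac{4\alpha}{1-\alpha}\,\frac{\nu_+X_--\nu_-X_+}{\nu_+-\nu_-}+\cdots\right).
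$$

The least positive degree is $\ell$, and the terms of that degree give $\alpha$. Because $w$ is not constant, the prefactor then gives $(1-\delta^2)/p_0$ and $\delta^2/p_0$. These determine $p_0$, $\delta$ and $p$. The same applies to the other electrode, and (8) finally gives $Z_{\rm ser}$. ∎

### 2.6 Combined analysis

*Proof of Theorem 1.* By Lemma 3, the electrodes of the two batteries correspond one to one. By Lemmas 4 and 5, corresponding electrodes face separators with the same groups and identical opposite electrodes. Every electrode is opposite to another, so all corresponding electrodes are identical and are paired into cells in the same way. Equation (8) then gives $Z_{\rm ser}=Z_{\rm ser}'$. ∎

*Proof of Theorem 2.* By Lemma 3, the two cells contain the same types. If there are two types, Theorem 1 applies. If there is one, Lemma 6 applies. ∎

For the standard model, let $\theta\in(0,\infty)^{19}$ list the eight groups $r,\rho,g,q,C,R_{ct},R_d,\tau$ of each uniform electrode, together with $g_0$, $q_0$ and the series resistance. Let $\theta^{\rm rev}$ denote $\theta$ with the electrodes exchanged.

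**Corollary 1.** *For one cell with uniform electrodes, a series resistance and the interface (3), the impedance determines $\theta$ up to reversal. Almost every choice of $\omega_1,\dots,\omega_{39}>0$ has the following property. On each compact subset of $(0,\infty)^{19}$, there are constants $C_0,\eta>0$ such that*

$$
\min\big(|\theta-\theta'|,\,|\theta^{\rm rev}-\theta'|\big)\le C_0\Big(\max_j|Z(\mathrm i\omega_j;\theta)-Z(\mathrm i\omega_j;\theta')|\Big)^{\eta}.
$$

*Proof.* Theorem 2 determines each $Y$. As $s\to+\infty$, $Y/s\to C$ and $Y-Cs\to1/R_{ct}$. The diffusion term in (3) is then known. Its first non-zero pole gives $\tau$, and its size gives $R_d$.

The number of frequencies follows from the dimension argument of Sontag (2002). For inequivalent $\theta$ and $\theta'$, the analytic function $\Delta=|Z(\mathrm i\omega;\theta)-Z(\mathrm i\omega;\theta')|^2$ is not identically zero in $\omega$. At each zero, $\partial_\omega^j\Delta=0\ne\partial_\omega^{j+1}\Delta$ for some $j$. By the implicit function theorem, the zeros lie on countably many smooth graphs $\omega=\varphi(\theta,\theta')$. The 39-tuples that fail to distinguish some inequivalent pair thus lie in countably many smooth images of open subsets of $\mathbb R^{38}$, which have measure zero.

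For any other tuple, the analytic function $\sum_j\Delta(\theta,\theta',\omega_j)$ vanishes exactly when $\theta'\in\{\theta,\theta^{\rm rev}\}$. The Łojasiewicz inequality (Bierstone and Milman, 1988) states that, on a compact set, the modulus of a real analytic function dominates a multiple of a power of the distance to its zero set. This gives the bound. ∎

In particular, the ionic and electronic resistances of each electrode are separately determined. So is its open-circuit potential slope $-3R_d/\tau$, which is normally supplied from half-cell measurements. Quantities such as $t_+$, $\varepsilon$ and $D$ are determined only through the groups of Table 1.

## Conclusions

Under Assumptions 1–3, one impedance spectrum of the coupled, linearised DFN model determines every layer and every interfacial admittance of a series string with pairwise dissimilar electrodes, up to the order and orientation of the cells. For one cell with uniform electrodes and a series resistance, dissimilarity is unnecessary. The standard model is then identified by 19 groups, with Hölder stability on compact sets from finitely many frequencies.

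The constants in the stability bound are not quantified, and no stability is claimed for the unknown functions, so recovery from noisy data may still be poorly conditioned. The analysis does not cover multilayer cells whose two electrodes share a type, continuously graded electrodes, or other conventions for the double-layer current.
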